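\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Un}{\mathbb U_n}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\numberwithin{equation}{section}
\title{Connected Scores and the Cost of Higher-Order Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A U-statistic correction can make some moments exactly second-order Neyman orthogonal but not others, and requiring such a correction can cancel the efficiency gains from valid restrictions. We determine which moments can be corrected, at every order, in regular likelihood models with unknown functions of overlapping sets of continuous covariates. Call a higher-order nuisance score connected if the functions it involves are linked through shared covariates. A moment can be corrected to order $k$ if and only if it is orthogonal to the connected scores of order at most $k$. When it is, $k$ observations suffice. When it is not, no number of observations does, even with infinite variance. This gives the order-$k$ information in closed form, together with the leading variance cost of the correction. The inverse of this information is also the exact minimax variance for first-step errors between $n^{-1/(2k)}$ and $n^{-1/(2k+2)}$. With an unrestricted covariate density, corrections add at most one order of orthogonality with respect to the unknown functions. In a matching model, every order is available without loss of information. In a Markov chain, orthogonality of order $k$ retains exactly the information of a chain with memory $k$.
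\end{abstract}
\noindent\textbf{Keywords:} Higher-order Neyman orthogonality; Bhattacharyya scores; semiparametric efficiency; exclusion restrictions; U-statistics.

\section{Introduction}

A moment that is Neyman orthogonal of order $k$ has a bias of order $k+1$ in the nuisance error, so it tolerates slow first-step estimators. There are two ways to obtain one. We can change the moment, which may lose information. Or we can add a correction built from several independent observations, which leaves the first-order variance unchanged. For a regular finite-dimensional nuisance, a correction always works. For nuisance functions it may not exist.

\citet{ET2026}, henceforth ET, study this choice at order two, and their applications give three different answers. In the partially linear model with continuous controls, no relevant moment can be corrected. In a binary-choice model with continuous covariates, the correctable moments are those that need no correction. In difference-in-differences (DiD) with different covariates in the two regressions, the doubly robust moment has a nontrivial correction, but every moment that exploits the exclusions has none. These findings raise a question. Which part of the information in a model survives exact orthogonality of a given order, and can we read it off the model?

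We answer this question for likelihoods that depend on the values of several unknown functions, each with its own list of covariates. A moment based on one observation is orthogonal of order $k$ when it is uncorrelated with all nuisance derivatives of the likelihood up to that order. Each derivative involves a list of unknown functions. We call it connected if the list cannot be split into two parts with no covariate in common. Our main result is that additional observations remove the restrictions from the disconnected derivatives, and only those.

The two halves of the result have different sources. Errors in two functions of a shared continuous covariate can oscillate together. Their product remains within one observation and averages out across two, so no correction can reproduce it. For the converse, the obstacle is that each correction creates new bias at higher orders, and this bias again contains such products. We show that these new terms always cancel. The remainder has a square-integrable kernel, and the construction can continue.

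The characterization solves the joint choice of moment and correction in large samples. The order-$k$ information is the residual variance of the target score after projection on the connected scores, and the next term of the minimum variance is an explicit extension of ET's correction cost. The information lost in this way cannot be recovered by other estimators when the first step is slow.

The characterization also explains ET's findings. An unrestricted covariate density shares a covariate with every unknown function, so one derivative with respect to it connects any list. Corrections then add at most one order, and no exclusion restriction survives at order two. If the covariate density factorizes, much more can survive. In DiD with Markov covariates, for example, an exactly corrected moment can improve on the doubly robust one.

\subsection{Relation to existing results}

The closest work is ET. They show that a second-order correction exists exactly when a Hilbert--Schmidt cost is finite, and that the limiting information is a projection on the closure of the correctable class (their Theorems 1 and 3). They evaluate the criterion for pointwise curvature and in their applications (Proposition 2, Theorems 6 and 7), allowing atoms and unbounded densities. We compute the class for arbitrary patterns of overlap and at every order.

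Our criterion lies between two known cases. Projection on all the scores of \citet{B1946} gives orthogonal moments based on a single sampling unit \citep{WL1996,BJW2026}. With finite-dimensional nuisances, independent copies give any order \citep{BJNW2026}. Higher-order influence functions supply the general equations that a correction must solve, and are known to fail to exist in leading models with continuous covariates \citep{R2008,vdV2014}. \citet{MSZ2018} study existence at order two for one-observation moments in the partially linear model, and \citet{PS2026} describe the first-order class in Markov models. We are not aware of an earlier all-order criterion for nuisance functions with overlapping arguments.

The proofs borrow several devices. Oscillating perturbations underlie the impossibility results of \citet{RB1990} and \citet{SP2020}. Our cancellation argument uses the inclusion--exclusion over edges of \citet{W1932}, and the role of connected terms recalls cluster expansions in statistical mechanics \citep{Ruelle1969}. The minimax bound uses moment-matching mixtures, as in \citet{LNS1999}, on neighborhoods of a pilot like those for which \citet{BKW2023} and \citet{JS2025} derive rates.

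Section~\ref{sec:problem} defines the problem. Section~\ref{sec:theory} gives the correctable class and its minimum variance, and Section~\ref{sec:minimax} extends the bound to all estimators. Section~\ref{sec:app} contains applications, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{The problem: which moments can be corrected?}\label{sec:problem}

We observe iid copies $W_1,\ldots,W_n$ of $W\sim P_0$, which includes covariates $X=(X_1,\ldots,X_p)$. For $C\subseteq\{1,\ldots,p\}$, let $X_C$ be the corresponding subvector and $L_2(X_C)$ its square-integrable functions. Unmarked expectations, norms and inner products refer to $P_0$ or its powers.

The target $\theta$ is scalar. The nuisance is $\eta=(\eta_1,\ldots,\eta_J)$, where $\eta_j$ is an unrestricted bounded function of $X_{C_j}$. We call $C_j$ its \emph{scope}. An empty scope gives a scalar parameter. A function that also has finite-valued arguments counts as one function per value. Parameters $\lambda=(\theta,\eta)$ are measured from their values at $P_0$, and for small $\|\lambda\|_\infty$ the model is
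\begin{equation}\label{eq:model}
 \frac{dP_{\theta,\eta}}{dP_0}(W)\ \propto\ r\bigl(W,\theta,\eta_1(X_{C_1}),\ldots,\eta_J(X_{C_J})\bigr).
\end{equation}
By convention, $\eta_1$ is a scalar that enters $r$ as the factor $e^{\eta_1}$. This \emph{scale parameter} does not change the law and serves to absorb the normalizing constant. Fix an order $k\ge1$. The following assumption holds throughout.

\begin{assumption}[Covariates and smoothness]\label{ass:basic}
$X$ has a density on $[0,1]^p$ that is bounded above and away from zero. The function $r(w,\cdot)$ equals one at the origin and is $k+1$ times continuously differentiable on a fixed neighborhood of it, with derivatives bounded uniformly in $w$.
\end{assumption}

\begin{definition}[Correctable moments]\label{def:corr}
A \emph{moment with $q$ observations} is a symmetric $\Psi\in L_1(P_0^q)$ with mean zero. Its \emph{first-order value} is $\phi(w)=q\,\E[\Psi\mid W_1=w]$. It is \emph{orthogonal of order $k$} if, for every bounded nuisance direction $h$,
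\[
 \E_{0,th}[\Psi]=O(|t|^{k+1}),\qquad t\to0.
\]
The class $\cD_k$ consists of the first-order values of square-integrable moments that are orthogonal of order $k$, for any $q$.
\end{definition}

For $k=q=2$ this is the compatibility condition of ET, and $\cD_2$ is their correctable class. It is necessary for the usual form of Neyman orthogonality: if a family satisfies $\E_{0,\eta}\Psi(\cdot;\eta')=O(\|\eta-\eta'\|_\infty^{k+1})$ near zero, set $\eta'=0$. Corollary~\ref{cor:feasible} constructs such families.

Write $\Un\Psi$ for the U-statistic with kernel $\Psi$, and $\ell=\partial_\theta r(W,0)$. A moment is \emph{normalized} if $\E[\phi\ell]=1$. Let $V^*_{k,n}$ be the infimum of $\Var(\Un\Psi)$ over normalized square-integrable moments that are orthogonal of order $k$ and have $q\le n$. Our aim is to find $\cD_k$ and $V^*_{k,n}$.

\paragraph{Running example: a conditional odds ratio.}
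Let $W=(Y_1,Y_2,X)$, with binary outcomes whose four conditional cell probabilities are bounded away from zero. For nonempty scopes $U$ and $V$, let
\begin{equation}\label{eq:odds}
 r=\exp\{\theta Y_1Y_2+\eta_1+\eta_2(X)+Y_1\eta_3(X_U)+Y_2\eta_4(X_V)\}.
\end{equation}
The target is the log odds ratio between the outcomes given $X$. The function $\eta_2$ leaves the covariate density unrestricted, while $U$ and $V$ encode exclusion restrictions.

\section{Existence, information, and minimum cost}\label{sec:theory}

\subsection{Connected scores}

For a multi-index $\alpha=(\alpha_1,\ldots,\alpha_J)$ of order $|\alpha|=\sum_j\alpha_j$, put
\[
 b_\alpha(W)=\partial_\eta^\alpha r(W,0),\qquad C_\alpha=\bigcup_{j:\alpha_j>0}C_j .
\]
List $\alpha_j$ copies of each scope $C_j$, and join two entries when they intersect. We call $\alpha\ne0$ \emph{connected} if this graph is connected. Every index of order one is connected, and no index of higher order that involves a scalar parameter is. The connected scores up to order $j$ span
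\begin{equation}\label{eq:T}
 \cT_j=\sum_{\alpha\text{ connected},\ |\alpha|\le j}b_\alpha\,L_2(X_{C_\alpha}),\qquad \cT_0=\{0\}.
\end{equation}
The closure of $\cT_1$ is the nuisance tangent space plus the constants. To construct corrections we need the analogue of a constant-rank condition on the nuisance information.

\begin{assumption}[Regular scores]\label{ass:reg}
For every $j<k$: (i) $\cT_j$ is closed in $L_2(P_0)$; and (ii) if $\sum_\alpha u_\alpha b_\alpha=0$ almost surely, with indices and coefficients as in \eqref{eq:T}, then all derivatives of $\lambda\mapsto\sum_\alpha u_\alpha\,\partial^\alpha_\eta r(W,\lambda)$, $\lambda\in\R^{J+1}$, of order at most $k-j$ vanish at zero almost surely.
\end{assumption}

Part (ii) permits redundant parametrizations but excludes accidental singularities. Some such condition is needed even for a scalar nuisance. If $r=e^{\eta_1}\{1+\eta_2^2t(W)\}$, the score of $\eta_2$ is zero and no correction can offset $\E[\phi t]$; compare Proposition 1 of ET.

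\begin{proposition}[Two regular classes]\label{prop:reg}
Assumption~\ref{ass:reg} holds in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $r=\exp\{\theta t_0(W)+\sum_j\eta_jt_j(W)\}$ with bounded $t_0,\ldots,t_J$. For $C_j\ne\emptyset$, $t_j$ is a function of one finite-valued variable $Z$ whose probabilities given $X$ are bounded away from zero.
\item $r=\exp(\sum_{j\le J_0}\eta_j)\,f(W,\theta,\eta_{J_0+1},\ldots,\eta_J)$. The vector $z(W)$ of nuisance derivatives of $f$ at zero, of orders $0,\ldots,k-1$, has $\E[zz'\mid X]$ uniformly positive definite.
\end{enumerate}
\end{proposition}

Case (a) contains log-linear and undirected graphical models with continuous and discrete variables. Case (b) contains conditional likelihoods with a nonsingular Bhattacharyya matrix, where the covariate density may be known, factorized, or unrestricted.

\subsection{The correctable class}

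A Taylor expansion shows that $\phi$ is orthogonal of order $k$ without correction if and only if $\E[\phi b_\alpha\mid X_{C_\alpha}]=0$ for \emph{all} $|\alpha|\le k$. The main theorem says which of these restrictions a correction can lift.

\begin{theorem}[Only connected scores matter]\label{thm:class}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If an integrable moment with any number of observations is orthogonal of order $k$, its first-order value satisfies
\begin{equation}\label{eq:crit}
 \E[\phi\,b_\alpha\mid X_{C_\alpha}]=0\qquad\text{for every connected $\alpha$ with }|\alpha|\le k.
\end{equation}
\item Under Assumption~\ref{ass:reg}, every $\phi\in L_2(P_0)$ satisfying \eqref{eq:crit} is the first-order value of a moment $\Psi$ with $k$ observations such that, for small $\|\eta\|_\infty$ and a constant $K$ that does not depend on $\phi$,
\[
 \|\Psi\|\le K\|\phi\|,\qquad |\E_{0,\eta}\Psi|\le K\|\phi\|\,\|\eta\|_\infty^{k+1}.
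\]
Hence $\cD_k=\cT_k^\perp$.
\end{enumerate}
\end{theorem}

Correctability thus reduces to finitely many conditional moment restrictions on $\phi$. Under Assumption~\ref{ass:reg}, an infinite cost in ET's sense cannot be avoided by using more observations or by accepting a kernel with infinite variance. Part (a) does not use that assumption, and neither does its next consequence.

\begin{corollary}[At most one additional order]\label{cor:one}
Suppose some nuisance function has scope $\{1,\ldots,p\}$ and enters $r$ as a factor $e^{\eta_j}$, and the scale is the only scalar nuisance. If $\phi$ is the first-order value of an integrable moment that is orthogonal of order $k$, then $\phi$ itself is orthogonal of order $k-1$. This remains true in the larger model in which every nuisance function may depend on all of $X$.
\end{corollary}

At $k=2$, a correctable moment must therefore be first-order orthogonal in the model without exclusions. The loss that ET find in DiD is a general consequence of leaving the covariate density unrestricted.

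\subsection{The least variance at order $k$}

Let $\Pi_k$ project onto the closure of $\cT_k$. Define the order-$k$ information and, when it is positive, the corresponding moment:
\[
 I_k=\|\ell-\Pi_k\ell\|^2,\qquad \phi_k=(\ell-\Pi_k\ell)/I_k .
\]
Here $I_1$ is the usual efficient information. For $\phi\in\cT_k^\perp$ and $i+j\le k$, extend ET's curvature form to $\cT_i\times\cT_j$ by
\[
 B_\phi(b_\alpha u,\,b_\beta v)=\tfrac12\E[\phi\,b_{\alpha+\beta}\,uv],
\]
initially for bounded $u$ and $v$. Under Assumption~\ref{ass:reg}, Lemma~\ref{lem:build} shows that this form is well defined and Hilbert--Schmidt. With $\cG_j=\cT_j\cap\cT_{j-1}^\perp$, the order-$k$ cost is
\begin{equation}\label{eq:cost}
 c_k(\phi)^2=\sum_{i,j\ge1,\ i+j\le k}\bigl\|B_\phi|_{\cG_i\times\cG_j}\bigr\|_{\rm HS}^2 .
\end{equation}
For $k=2$ it is the correction cost of ET.

\begin{theorem}[Minimum variance]\label{thm:var}
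Under Assumption~\ref{ass:reg}, a normalized square-integrable moment that is orthogonal of order $k$ exists if and only if $I_k>0$. In that case
\begin{equation}\label{eq:var}
 V^*_{k,n}=\frac1{nI_k}+\frac{2c_k(\phi_k)^2}{n(n-1)}+O(n^{-3}).
\end{equation}
\end{theorem}

The two kinds of scores are paid for at different rates. Connected scores determine the $n^{-1}$ term. Disconnected scores affect the variance only from the $n^{-2}$ term onward.

\paragraph{Example: odds ratio, cont.}
If $U$ and $V$ intersect, the mixed derivative in $(\eta_3,\eta_4)$ is connected. Then $\ell=Y_1Y_2\in\cT_2$ and $I_2=0$, as in the partially linear model. If they are disjoint,
\[
 \cT_2=L_2(X)+Y_1L_2(X)+Y_2L_2(X),\qquad
 I_2=\E\Bigl[\Bigl\{\sum_{y\in\{0,1\}^2}\frac1{\PP(Y=y\mid X)}\Bigr\}^{-1}\Bigr].
\]
This is the information without exclusions, as in DiD. No normalized one-observation moment reaches order two, so the additional order in Corollary~\ref{cor:one} is attained. The derivative in $(\eta_2,\eta_3,\eta_4)$ is connected, so $I_3=0$. Finally, keep $U$ and $V$ disjoint and replace $\eta_2(X)$ by a function of $X_U$ plus a function of $X_V$. Then $\cT_k=\cT_1$, and the efficient moment can be corrected to every order.

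\section{Efficiency after a slow first step}\label{sec:minimax}

Theorem~\ref{thm:var} concerns exactly orthogonal moments. An approximate correction, or some other estimator, might seem able to avoid the loss $I_1-I_k$. To examine this, regard $P_0$ as a pilot whose error is known to be at most $\epsilon$, and define
\[
 R_n(\epsilon)=\inf_{\widehat\theta}\ \sup_{|\theta|\le\epsilon,\ \|\eta\|_\infty\le\epsilon}\E_{\theta,\eta}[(\widehat\theta-\theta)^2].
\]

\begin{theorem}[A bound for all estimators]\label{thm:minimax}
Let $\epsilon_n\to0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\sqrt n\,\epsilon_n^k\to\infty$, then $\liminf nR_n(\epsilon_n)\ge1/I_k$, with $1/0=\infty$.
\item If Assumption~\ref{ass:reg} holds, $I_k>0$, and $\sqrt n\,\epsilon_n^{k+1}\to0$, then $\limsup nR_n(\epsilon_n)\le1/I_k$. A U-statistic with a fixed kernel and $k$ observations attains this bound.
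\end{enumerate}
\end{theorem}

Thus $nR_n(\epsilon_n)\to1/I_k$ when $n^{-1/(2k)}\ll\epsilon_n\ll n^{-1/(2k+2)}$. For $k=2$, this gives a minimax meaning to the limit of ET's second-order information. There is no conflict with their efficient approximate correction in DiD, which also uses smoothness of the errors. In log-linear models the construction applies directly at an estimated law.

\begin{corollary}[Estimated nuisances]\label{cor:feasible}
In case (a) of Proposition~\ref{prop:reg}, suppose $I_k>0$. Let $\Psi(\cdot;\lambda')$ be the kernel of Theorem~\ref{thm:minimax}(b), computed with $P_{\lambda'}$ in place of $P_0$. Uniformly for $\lambda,\lambda'$ near zero,
\[
 \E_\lambda\Psi(\cdot;\lambda')=\theta-\theta'+O(\|\lambda-\lambda'\|_\infty^{k+1}).
\]
If the data come from $P_0$ and an independent pilot has $\|\widetilde\lambda\|_\infty=o_p(n^{-1/(2k+2)})$, then
\[
 \widetilde\theta+\Un\Psi(\cdot;\widetilde\lambda)=\frac1n\sum_{i=1}^n\phi_k(W_i)+o_p(n^{-1/2}).
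\]
\end{corollary}

\section{Further Applications}\label{sec:app}

\subsection{Matching, Markov, and interaction models}

Let $W=X$ and $r=\exp\{\theta t(X)+\sum_j\eta_j(X_{C_j})\}$, with bounded $t$. Proposition~\ref{prop:reg}(a) applies and $b_\alpha=1$. By \eqref{eq:T}, $I_k$ is the ordinary efficient information in a larger model, whose scopes are the unions of connected families of at most $k$ original scopes. With one observation, all unions would be required. The table lists the effective scopes, with sizes capped at $p$.

\begin{center}
\begin{tabular}{lll}
\toprule
Original scopes & Order $k$, with correction & Order $k$, one observation\\
\midrule
Single coordinates & Single coordinates & All sets of size $k$\\
Consecutive pairs & $k+1$ consecutive coordinates & Unions of $k$ such pairs\\
All sets of size $d$ & All sets of size $k(d-1)+1$ & All sets of size $kd$\\
\bottomrule
\end{tabular}
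\end{center}

For $p=2$, the first row has the form of the matching model of \citet{DG2014}, with surplus $\theta t$ and unrestricted marginals. No nonzero one-observation moment is second-order orthogonal. Yet $I_k=I_1$ and $c_k=c_2$ for all $k\ge2$. Each fixed order beyond the second therefore costs only $O(n^{-3})$ in variance.

In the second row, if $P_0$ is Markov, the nuisance model is a Markov chain with unrestricted transitions. Order $k$ retains the independence of past and future given $k$ consecutive states, and nothing more. The resulting losses can follow any pattern. Take $P_0$ uniform, a bounded function $e$ with mean zero and variance one, and $t=\sum_{d=2}^{p-1}\sqrt{w_d}\,e(X_1)e(X_{1+d})$. Then $I_k=\sum_{d>k}w_d$, so every finite nonincreasing sequence of nonnegative numbers occurs.

\subsection{Binary choice}

Let $Y_1,\ldots,Y_T$ be conditionally independent binary outcomes with log odds $\gamma(X)+\theta d_t$, where $\gamma$ is bounded, $d_t$ is known, and the density of $X$ is unrestricted. Absorbing the logit denominators into that density gives case (a) of Proposition~\ref{prop:reg}. With $S=\sum_tY_t$,
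\[
 \cT_k=\sum_{a=0}^kS^aL_2(X).
\]
This space contains all the scores up to order $k$, so corrections lift no restriction. The one-observation projected score is optimal among moments with any number of observations. For $k\ge T$, $I_k=\E[\Var(\sum_td_tY_t\mid S,X)]$ is the conditional-likelihood information. The case $T=k=2$ agrees with the nonatomic part of ET's Theorem 6.

\subsection{Exclusions that survive in DiD}

Let $W=(D,Y,X)$, with binary treatment $D$ and, for simplicity, a binary outcome change $Y$. Suppose all four conditional cell probabilities are bounded away from zero, $p\ge3$, and
\[
 \PP(D=1\mid X)=e(X_1),\qquad \E[Y\mid D=0,X]=\mu(X_p).
\]
Let $Q$ be the covariate law among controls. The exclusions allow us to add to the doubly robust moment terms of the form
\[
 f=\{D-e_0(X_1)\}\rho(X)+(1-D)\{Y-\mu_0(X_p)\}\beta(X),\qquad \rho,\beta\in L_2(X).
\]
With $Q$ unrestricted, ET's Theorem 7 shows that exact correction forces $f=0$. We apply Theorem~\ref{thm:class} with every parameter treated as a nuisance, so that a corrected $f$ can be added to a corrected moment for any target.

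\begin{proposition}[Correctable adjustments]\label{prop:did}
Suppose the model also requires $X$ to be a Markov chain under $Q$. For $k\le p$, $f\in\cD_k$ if and only if
\[
 \E_{Q_0}[\rho\mid X_1,\ldots,X_k]=0,\qquad \E_{Q_0}[\beta\mid X_{p-k+1},\ldots,X_p]=0.
\]
\end{proposition}

For example, let $a_0=e_0/(1-e_0)$, $\rho=0$ and $\beta=a_0-\E_{Q_0}[a_0\mid X_{p-1},X_p]$. Adding $f$ to the unnormalized doubly robust moment replaces its control weight $a_0$ by this conditional mean. ET's kernel corrects the original moment, and Proposition~\ref{prop:did} corrects $f$. The sum is exactly second-order orthogonal. Since $f$ is uncorrelated with the new moment, the normalized first-order variance falls by $\E[f^2]/\PP(D=1)^2$. The gain is positive unless $a_0$ is constant.

\section{Conclusion}\label{sec:end}

In regular likelihood models, the overlaps between the arguments of the nuisance functions determine what higher-order orthogonality costs. Connected scores must be projected out of the moment, at a loss that no estimator avoids after a sufficiently slow first step. All other scores can be handled by a U-statistic without first-order loss.

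The results assume that the unknown functions enter through their values at the observed covariates, and they measure first-step errors in the supremum norm. The construction also needs Assumption~\ref{ass:reg}. We have not determined the correctable class in ill-posed models where that assumption fails; there we know only that \eqref{eq:crit} is necessary.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

\subsection{Notation and derivatives}

The letter $K$ denotes a constant that may change between lines. Write $r_\eta(W)=r(W,0,\eta(X))$. For a finite sequence $g=(g_1,g_2,\ldots)$ of symmetric kernels $g_l\in L_1(P_0^l)$, define
\[
 \Gamma_g(\eta)=\sum_{l\ge1}\frac1{l!}\bigl\langle g_l,(r_\eta-1)^{\otimes l}\bigr\rangle .
\]
Let $\bar g_l$ be $g_l$ centered in each argument, and put $(q)_l=q!/(q-l)!$. A moment $\Psi$ with $q$ observations gives the sequence $g_l=(q)_l\,\E[\Psi\mid W_1,\ldots,W_l]$. For this sequence, $g_1=\phi$ and
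\begin{equation}\label{eq:hoeff}
 \Gamma_g(\eta)=(\E r_\eta)^q\,\E_{0,\eta}\Psi,\qquad
 \Var(\Un\Psi)=\sum_{l\le q}\frac{\|\bar g_l\|^2}{l!\,(n)_l}.
\end{equation}
The first identity follows by expanding $\prod_i\{1+(r_\eta(W_i)-1)\}$. The second, for square-integrable $\Psi$, follows from the Hoeffding decomposition $\Un\Psi=\sum_l\Un\bar g_l/l!$.

Conversely, a sequence $g_1,\ldots,g_k$ gives the moment $\Psi_g=\sum_l\mathbb U_k\bar g_l/l!$ with $k$ observations. Its variance is as in \eqref{eq:hoeff}. Let $\eta^\circ$ be $\eta$ with the scale parameter shifted so that $\E r_{\eta^\circ}=1$. Since $r_{\eta^\circ}-1$ has mean zero,
\begin{equation}\label{eq:back}
 \E_{0,\eta}\Psi_g=\Gamma_g(\eta^\circ),\qquad \|\eta^\circ\|_\infty\le K\|\eta\|_\infty .
\end{equation}

A \emph{direction} is a pair $a=(\alpha,u)$, with $\alpha$ connected and $u$ a bounded function of $X_{C_\alpha}$. Its \emph{weight} is $|\alpha|$. A direction of weight one is an ordinary perturbation of one nuisance. Two directions \emph{overlap} if their sets $C_\alpha$ intersect. In that case we can \emph{merge} them into the direction $(\alpha+\alpha',uu')$.

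For a list $a_i=(\alpha^i,u_i)$, $i\le m$, define its \emph{bracket}
\begin{equation}\label{eq:bracket}
 g[a_1,\ldots,a_m]=\sum_\pi\Bigl\langle g_{|\pi|},\bigotimes_{B\in\pi}s_B\Bigr\rangle,
 \qquad s_B=b_{\sum_{i\in B}\alpha^i}\prod_{i\in B}u_i ,
\end{equation}
where $\pi$ ranges over partitions of $\{1,\ldots,m\}$. The bracket has length $m$ and weight $\sum_i|\alpha^i|$. It is \emph{elementary} if every direction has weight one.

\begin{lemma}[Derivatives]\label{lem:deriv}
$\Gamma_g(th)=O(|t|^{k+1})$ for every bounded $h$ if and only if all elementary brackets of length at most $k$ vanish. In that case $|\Gamma_g(\eta)|\le K\sum_l\E|g_l|\,\|\eta\|_\infty^{k+1}$ for small $\eta$.
\end{lemma}

\begin{proof}
By the chain rule, an elementary bracket is the mixed derivative of $\Gamma_g$ at zero in the listed directions. Assumption~\ref{ass:basic} justifies differentiation under the integral. Polarization gives the equivalence, and Taylor's theorem along $t\mapsto t\eta$ gives the bound.
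\end{proof}

\subsection{Merging and construction}

\begin{lemma}[Merging]\label{lem:merge}
If all elementary brackets of length at most $k$ vanish, then all brackets of weight at most $k$ vanish.
\end{lemma}

\begin{proof}
We use induction on weight minus length, which is zero for elementary brackets. Suppose $a_1=(\alpha,u)$ has weight at least two. Cutting an edge of a spanning tree writes $\alpha=\alpha'+\alpha''$, with both parts connected and some coordinate $v\in C_{\alpha'}\cap C_{\alpha''}$.

First let $u=u'(X_{C_{\alpha'}})u''(X_{C_{\alpha''}})$ with bounded factors, and put $\sigma_N(W)=\operatorname{sign}\sin(2\pi NX_v)$. By induction,
\[
 g[(\alpha',\sigma_Nu'),(\alpha'',\sigma_Nu''),a_2,\ldots,a_m]=0 .
\]
Since $\sigma_N^2=1$ almost surely, the partitions that keep the first two entries together sum to $g[a_1,\ldots,a_m]$. Every other term has the form $\E[G\,\sigma_N(W_1)\sigma_N(W_2)]$, with $G$ integrable and free of $N$. Conditioning on the $v$th covariate of both observations turns it into the integral of a fixed $L_1([0,1]^2)$ function against a product of two square waves. This tends to zero for indicators of rectangles, and hence in general by density. Thus $g[a_1,\ldots,a_m]=0$.

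As a function of $u$, the bracket equals $\E[Fu]$ for some integrable $F(X_{C_\alpha})$. It vanishes on indicators of rectangles, which are products of the above form. Hence $F=0$.
\end{proof}

\begin{lemma}[Construction]\label{lem:build}
Let Assumption~\ref{ass:reg} hold, and let $\phi\in L_2(P_0)$ satisfy \eqref{eq:crit} for $2\le|\alpha|\le k$. Put $g_1=\phi$. There are symmetric kernels $g_2,\ldots,g_k$, linear in $\phi$ and with $\|g_m\|\le K\|\phi\|$, such that all brackets of length at least two and weight at most $k$ vanish. The form $B_\phi$ is well defined, and $\|g_2\|=2c_k(\phi)$.
\end{lemma}

\begin{proof}
A bracket of length $l$ involves only $g_1,\ldots,g_l$. Let $2\le m\le k$, and suppose $g_1,\ldots,g_{m-1}$ give the conclusion for lengths below $m$. For a list of length $m$ and weight at most $k$, let $R(a_1,\ldots,a_m)$ be the sum in \eqref{eq:bracket} over partitions with fewer than $m$ blocks. We need a kernel $g_m$ with
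\begin{equation}\label{eq:need}
 \langle g_m,s_{\{1\}}\otimes\cdots\otimes s_{\{m\}}\rangle=-R(a_1,\ldots,a_m).
\end{equation}

\emph{Step 1: terms with an overlap cancel.}
Let $E$ be the set of overlapping pairs in the list, and take a nonempty $F\subseteq E$. The partitions that keep every pair of $F$ together correspond to partitions of the components of the graph with vertices $1,\ldots,m$ and edges $F$. Their terms therefore sum to the bracket obtained by merging the directions in each component. That bracket has the same weight and is shorter. It vanishes by induction if its length is at least two, and by the hypothesis on $\phi$ if its length is one. Now
\[
 \mathbf 1\{\pi\text{ separates every pair of }E\}
 =\sum_{F\subseteq E}(-1)^{|F|}\,\mathbf 1\{\pi\text{ keeps every pair of $F$ together}\}.
\]
Multiply by the term of $\pi$ and sum over $|\pi|<m$. Only $F=\emptyset$ contributes on the right. Hence $R$ equals its own sum restricted to partitions in which no block contains an overlapping pair.

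\emph{Step 2: the remaining terms are Hilbert--Schmidt.}
Fix $\alpha^1,\ldots,\alpha^m$ and such a partition, with $l$ blocks. In its term, the functions $u_1,\ldots,u_m$ are evaluated at disjoint sets of the $lp$ covariates of $l$ independent observations. By Assumption~\ref{ass:basic}, the joint density of their arguments is at most $K$ times the product of the marginal densities. The functions $b_\alpha$ are bounded. By Cauchy--Schwarz, the term extends to a linear functional on the Hilbert tensor product $\bigotimes_iL_2(X_{C_{\alpha^i}})$, of norm at most $K\|g_l\|$. Put
\[
 \cH_j=\bigoplus_{\alpha\text{ connected},\ |\alpha|\le j}L_2(X_{C_\alpha}),\qquad Su=\sum_\alpha b_\alpha u_\alpha .
\]
Whenever $j_1+\cdots+j_m\le k$, with each $j_i\ge1$, $R$ thus extends to a Hilbert--Schmidt form on $\cH_{j_1}\times\cdots\times\cH_{j_m}$ of norm at most $K\|\phi\|$.

\emph{Step 3: $R$ depends only on the scores.}
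Hold $a_2,\ldots,a_m$ fixed. The unrestricted sum defining $R$ is continuous in the first argument $u\in\cH_{j_1}$, so it agrees with the extension of Step 2. Each of its terms depends on $u$ only through $\sum_\alpha b_{\alpha+\beta}u_\alpha$ for some $|\beta|\le k-j_1$. If $Su=0$, these sums vanish by Assumption~\ref{ass:reg}(ii). By density and symmetry, $R$ vanishes whenever any argument lies in the null space of $S$.

\emph{Step 4: the kernel.}
Each $j_i$ is below $k$, so $S:\cH_{j_i}\to\cT_{j_i}$ has a bounded right inverse by Assumption~\ref{ass:reg}(i). Steps 2 and 3 therefore make $R$ a Hilbert--Schmidt form on $\cT_{j_1}\times\cdots\times\cT_{j_m}$. Lowering an index $j_i$ only restricts this form. The spaces $\cG_{j_1}\otimes\cdots\otimes\cG_{j_m}$ with $\sum_ij_i\le k$ are mutually orthogonal in $L_2(P_0^m)$. Let $-g_m$ be the sum of the Riesz representers of $R$ on these spaces. It is symmetric, linear in $\phi$, and of norm at most $K\|\phi\|$. Since $\cT_j=\cG_1\oplus\cdots\oplus\cG_j$, it satisfies \eqref{eq:need}.

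For $m=2$ we have $R=2B_\phi$, which proves the last assertion.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
We first prove a criterion for part (i) of Assumption~\ref{ass:reg}. Suppose $z(W)\in\R^d$ is bounded and $\E[zz'\mid X]$ is uniformly positive definite. Suppose also that $b_\alpha=c_\alpha'z$, with constant vectors $c_\alpha$, for every connected $\alpha$ with $C_\alpha\ne\emptyset$ and $|\alpha|<k$. The map $v\mapsto z'v(X)$ is an isomorphism from $L_2([0,1]^p)^d$ onto a closed subspace. Let $L_A$ consist of the functions of $x_A$ with zero Lebesgue integral in each coordinate in $A$. These spaces are mutually orthogonal, and
\[
 \sum_\alpha c_\alpha L_2(X_{C_\alpha})=\bigoplus_A\operatorname{span}\{c_\alpha:C_\alpha\supseteq A\}\otimes L_A
\]
is closed. Scalar parameters add finitely many dimensions, so $\cT_j$ is closed.

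In case (a), take $z$ to be the indicators of the values of $Z$. Part (ii) holds because $\partial_\eta^\alpha r=b_\alpha r$. In case (b), use the given $z$. Each $\partial^\alpha_\eta r$ is the exponential factor times a derivative of $f$. A relation at zero reads $z'v(X)=0$, which forces $v=0$. The relation then holds at every $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) By \eqref{eq:hoeff} and Lemmas~\ref{lem:deriv} and~\ref{lem:merge}, all brackets of weight at most $k$ vanish. Those of length one are $\E[\phi b_\alpha u]$.

(b) Take $g$ from Lemma~\ref{lem:build}. Brackets of length one vanish by \eqref{eq:crit}, and the scale direction gives $\E\phi=0$. Hence $\Psi_g$ has first-order value $\phi$. Lemma~\ref{lem:deriv} and \eqref{eq:back} give the bound on its mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $|\alpha|\le k-1$. Remove any scale derivatives from $\alpha$, and add one derivative with respect to the full-scope factor. This leaves $b_\alpha$ unchanged and gives a connected index of order at most $k$. By Theorem~\ref{thm:class}(a), $\E[\phi b_\alpha\mid X]=0$. Taylor's theorem now gives $\E[\phi\,r(W,0,\eta(X))]=O(\|\eta\|_\infty^k)$, whatever the arguments of $\eta$.
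\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The existence statement follows from $\cD_k=\cT_k^\perp$. For the upper bound, apply Lemma~\ref{lem:build} to $\phi_k$. In \eqref{eq:hoeff}, $\|\phi_k\|^2=1/I_k$, $\|\bar g_2\|\le2c_k(\phi_k)$, and the later terms are $O(n^{-3})$.

For the lower bound, take any admissible $\Psi$. Its first-order value is $\phi=\phi_k+a$, with $a\in\cT_k^\perp$ and $a\perp\phi_k$. By Lemma~\ref{lem:merge}, $-g_2/2$ represents $B_\phi$ on $\cT_i\times\cT_j$ for $i+j\le k$. The scale direction gives $B_\phi(1,s)=\frac12\E[\phi s]=0$, so $-\bar g_2/2$ represents it as well. Bessel's inequality and \eqref{eq:hoeff} yield
\[
 n\Var(\Un\Psi)\ge I_k^{-1}+\|a\|^2+\frac{2c_k(\phi)^2}{n-1}.
\]
By Lemma~\ref{lem:build}, $c_k$ is a bounded seminorm on $\cT_k^\perp$. Hence $c_k(\phi)^2\ge c_k(\phi_k)^2-K\|a\|$. Finally, $\|a\|^2-2K\|a\|/(n-1)\ge-K^2/(n-1)^2$, which proves \eqref{eq:var}.
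\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}

We use the H\'ajek--Le Cam theorem in the following form \citep[Theorem 3.11.5]{VW1996}. Suppose that, for each $t\in\R$, $\log(dP_{n,t}/dP_{n,0})=t\Delta_n-t^2\mathcal I/2+o_p(1)$ under $P_{n,0}$, with $\Delta_n\Rightarrow N(0,\mathcal I)$ and $\mathcal I>0$. Then all estimators $T_n$ satisfy
\[
 \sup_{F\subset\R\text{ finite}}\ \liminf_n\ \max_{t\in F}\E_{n,t}[(T_n-t)^2]\ge1/\mathcal I .
\]
If $\mathcal I=0$, the laws merge in total variation and the left side is infinite.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Write $\epsilon=\epsilon_n$. We may restrict estimators to $[-\epsilon,\epsilon]$. Fix a finite sum
\[
 s=\ell+\sum_{j:C_j=\emptyset}c_j\,\partial_{\eta_j}r(W,0)+\sum_i b_{\alpha^i}u^i,
 \qquad u^i=\prod_{j\in A_i}u^i_j(X_{C_j}).
\]
Here each $\alpha^i$ is connected, with $|\alpha^i|\le k$ and $C_{\alpha^i}\ne\emptyset$; $A_i=\{j:\alpha^i_j>0\}$; and the factors are bounded. Such functions $s-\ell$ are dense in $\cT_k$. It therefore suffices to prove the lower bound $1/\Var(s)$.

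\emph{Step 1: mixtures can be added to the model.}
Let $\omega$ be uniform on $[0,1]^p$, and let $\eta_j(x_{C_j},\omega_{C_j})$ be measurable and bounded by $\epsilon$. For $|\theta|\le\epsilon$, put
\[
 \bar r(w)=\int r(w,\theta,\eta(x,\omega))\,d\omega .
\]
We claim that the risk for estimating $\theta$ from $n$ iid draws with density proportional to $\bar r$ is at most the maximal risk in the neighborhood.

For fixed $n$, the risk at a positive function $\varrho$ is $\E[(\widehat\theta-\theta)^2\prod_i\varrho(W_i)]/(\E\varrho)^n$. It is continuous along uniformly bounded sequences that converge weak-$*$ to a positive limit, since finite sums of product functions are dense in $L_1(P_0^n)$. Suppose first that $\eta$ is constant in $\omega$ on the cubes of a dyadic grid. Substitute the fractional parts of $Nx$ for $\omega$. This preserves the scopes and the bound $\epsilon$. As $N\to\infty$, the indicator of each cube converges weak-$*$ to its volume, so the resulting functions $r$ converge weak-$*$ to $\bar r$. For general $\eta$, average over finer dyadic grids in $\omega$ and use bounded convergence. This proves the claim.

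\emph{Step 2: choice of mixture.}
Fix $t$ and let $\theta=t/\sqrt n$. For each $i$, choose a spanning tree on $A_i$ whose edges join intersecting scopes. Give each edge a fair random sign, generated from $\omega_v$ for a coordinate $v$ shared by its endpoints. Let $\sigma^i_j$ be the product of the signs at $j$ in tree $i$. Also give each $j$ with nonempty scope a uniform variable generated from some $\omega_v$, $v\in C_j$. Using disjoint sets of binary digits makes all these variables independent.

By Rodrigues' formula, a multiple $q_a$ of the $a$th Legendre polynomial satisfies
\begin{equation}\label{eq:rod}
 \frac12\int_{-1}^1F(\xi)q_a(\xi)\,d\xi=\int F^{(a)}\,d\nu_a
\end{equation}
for every $F\in C^a[-1,1]$, where $\nu_a$ is the probability with density proportional to $(1-\xi^2)^a$. Given the signs, use the uniform variable of $j$ to draw $\xi_j$ with density
\[
 1+\sum_{i:\,j\in A_i}\tau^i_j\,\sigma^i_j\,u^i_j(x_{C_j})\,q_{\alpha^i_j}(\xi_j)
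\]
relative to the uniform law on $[-1,1]$. For each $i$, choose the $\tau^i_j$ with equal absolute values and product $\theta\epsilon^{-|\alpha^i|}$. They tend to zero because $\sqrt n\,\epsilon^k\to\infty$, so these are densities for large $n$. Set $\eta_j=\epsilon\xi_j$ for nonempty scopes and $\eta_j=\theta c_j$ for empty ones. For large $n$, Step 1 applies. Call the mixture $\bar r_\theta$.

\emph{Step 3: its score.}
Multiply the densities and average over the signs. A term that selects summand $i$ at a nonempty proper subset of $A_i$ contains some edge sign exactly once, and averages to zero. The joint density of $\xi$ is therefore
\[
 \sum_{M}\ \prod_{i\in M}\Bigl\{\theta\epsilon^{-|\alpha^i|}u^i\prod_{j\in A_i}q_{\alpha^i_j}(\xi_j)\Bigr\},
\]
where $M$ ranges over sets of indices with pairwise disjoint $A_i$. Integrate $r$ against each term. The empty set contributes
\[
 \bar r_0+\theta\Bigl\{\ell+\sum_{j:C_j=\emptyset}c_j\,\partial_{\eta_j}r(W,0)+O(\epsilon)\Bigr\}.
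\]
By \eqref{eq:rod}, $M=\{i\}$ contributes $\theta u^i\{b_{\alpha^i}+O(\epsilon)\}$. For a larger $M$, apply \eqref{eq:rod} to the variables of one member. The contribution is $O(\theta^2\epsilon^{-k})=o(n^{-1/2})$. Hence, uniformly in $w$,
\[
 \bar r_{t/\sqrt n}=\bar r_0+n^{-1/2}\{ts+o(1)\},\qquad \bar r_0=1+O(\epsilon).
\]

\emph{Step 4: the bound.}
After normalization, the one-observation likelihood ratio of $t$ to zero is $1+n^{-1/2}s_{n,t}$. The function $s_{n,t}$ is centered under the mixture with $t=0$ and converges uniformly to $t(s-\E s)$. A second-order expansion of the logarithm and the Lindeberg theorem give local asymptotic normality with $\mathcal I=\Var(s)$. Apply the H\'ajek--Le Cam theorem to $\sqrt n\,\widehat\theta$ and use Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Adjoin $\theta$ to the nuisance list as a scalar parameter. The connected indices of order at least two do not change, and the spaces $\cT_j+\R\ell$, $1\le j<k$, are closed. Since $I_k>0$, no linear relation among the scores involves $\ell$. Assumption~\ref{ass:reg} therefore holds for the longer list.

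Apply Lemma~\ref{lem:build} to $\phi_k$. The linear part of $\Gamma_g$ is $\theta\,\E[\phi_k\ell]=\theta$, and its derivatives of orders $2,\ldots,k$ vanish at zero. Taylor's theorem and \eqref{eq:back} give
\begin{equation}\label{eq:unb}
 \E_\lambda\Psi_g=\theta+O(\|\lambda\|_\infty^{k+1}).
\end{equation}
On the neighborhood, $\|dP_\lambda/dP_0-1\|_\infty\le K\epsilon_n$. Hence $k\,\E_\lambda[\Psi_g\mid W_1]$ differs from $\phi_k$ by $O(\epsilon_n)$ in $L_2$. The Hoeffding decomposition under $P_\lambda$ gives $n\Var_\lambda(\Un\Psi_g)=1/I_k+O(\epsilon_n+n^{-1})$ uniformly. By \eqref{eq:unb}, the squared bias of $\Un\Psi_g$ is $o(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:feasible}]
In case (a), recentering at $\lambda'$ leaves the function $r$, the map $S$, and the sets $\cT_j$ unchanged. It changes the $L_2$ norms by factors $1+O(\|\lambda'\|_\infty)$. The information thus stays bounded away from zero, and the constants in Lemma~\ref{lem:build} and \eqref{eq:unb} are uniform in $\lambda'$. This proves the first claim.

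Now condition on the pilot. The bias is $o_p(n^{-1/2})$. The kernel has bounded norm, so its Hoeffding terms of degree at least two are $O_p(n^{-1})$. Its linear term under $P_0$ differs by $o_p(1)$ in $L_2$ from $\phi_k$ computed at the pilot. The latter converges to $\phi_k$, because projection on a fixed closed subspace is continuous under these changes of inner product. Chebyshev's inequality completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:did}]
Put $\zeta_d=\mathbf 1\{D=d\}\{Y-\E[Y\mid D=d,X]\}$. Parametrize the law by the control covariate density, the assignment odds, and the two outcome means. Locally, the model is \eqref{eq:model} with
\[
 r=e^{L}\{1+\zeta_0\eta_\mu(X_p)+\zeta_1\eta_{\rm t}(X)\},\qquad
 L=\eta_1+\sum_{j=2}^p\eta_j(X_{j-1},X_j)+D\eta_a(X_1).
\]
Every $b_\alpha$ belongs to $\{1,D,\zeta_0,\zeta_1,0\}$. The criterion in the proof of Proposition~\ref{prop:reg}, with $z=(1-D,D,\zeta_0,\zeta_1)'$, gives Assumption~\ref{ass:reg}(i).

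If $\alpha$ contains no outcome derivative, then $\partial^\alpha r=b_\alpha r$ and $b_\alpha$ is a function of $D$. Otherwise $\partial^\alpha r=b_\alpha e^L$ and $\E[b_\alpha\mid D,X]=0$. Conditioning on $(D,X)$ splits any relation into one relation of each type, and each then holds at every $\eta$. This gives Assumption~\ref{ass:reg}(ii).

It remains to evaluate \eqref{eq:crit}. We have $\E[f\mid X]=\E[f\zeta_1\mid X]=0$, so only $b_\alpha=D$ and $b_\alpha=\zeta_0$ restrict $f$. Among connected indices of order at most $k$, their largest scopes are $\{1,\ldots,k\}$ and $\{p-k+1,\ldots,p\}$, respectively. Moreover,
\[
 \E[fD\mid X]=(1-e_0)\,e_0(X_1)\rho,\qquad
 \E[f\zeta_0\mid X]=(1-e_0)\,\mu_0(X_p)\{1-\mu_0(X_p)\}\beta .
\]
The density of $Q_0$ relative to the law of $X$ is proportional to $1-e_0$. The remaining multipliers of $\rho$ and $\beta$ are positive functions of the respective conditioning variables. Thus \eqref{eq:crit} is equivalent to the two stated restrictions.
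\end{proof}

\end{document}
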